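\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{The}{Theorem}
\newtheorem{Lem}[The]{Lemma}
\newtheorem{Cox}[The]{Counterexample}
\numberwithin{equation}{section}
\numberwithin{The}{section}
\newcommand{\eqd}{\overset{\mathrm d}{=}}
\newcommand{\oF}{\overline F}
\newcommand{\oG}{\overline G}

\begin{document}

\title{When relevation and replacement by a new unit give the same failure time distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether relevation and replacement by a new unit can give the same distribution for the next failure time when the spare unit is not exponential. The lifetimes are only assumed to be independent, with continuous distribution functions. Let $F$ be the distribution function of the first unit. We prove that the condition ``$F(t)\ge\exp\{-(\log 1/t)^p\}$ for arbitrarily small $t$'' forces the spare unit to be exponential if, and only if, $p<3$. This covers gamma, Weibull and lognormal first units. For inverse Gaussian, Birnbaum--Saunders and Fr\'echet first units, in contrast, we construct spare units that are neither NBU nor NWU and for which the number of failures by each time has the same distribution under both policies. For identical units we prove that minimal repair and renewal have the same mean function, or the same distribution for a single failure time after the first, only in the exponential case.
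\end{abstract}

\section{Introduction}

Relevation, introduced by Krakowski (1973), describes the replacement of a failed unit by a working unit of the same age. Let $T$ and $S$ be the independent lifetimes of a first unit and a spare unit, with continuous distribution functions $F$ and $G$. Under relevation, the time $T\#S$ of the second failure satisfies
\begin{equation}\label{rel}
P(T\#S>t)=\oF(t)+\oG(t)\int_0^t\frac{dF(x)}{\oG(x)},\quad\text{whenever }\oG(t)>0.
\end{equation}
If the spare unit is installed new, the second failure occurs at $T+S$.

Belzunce, Mart\'{\i}nez-Riquelme, Mercader and Ruiz (2026) ask which of the two policies produces fewer failures by any given time. They prove that replacement does if the units are new better than used (NBU), and that relevation does if they are new worse than used (NWU). They also give an example where the policies are not comparable. This raises the converse question of what the comparison tells us about the ageing of the units. Its most basic case is a tie. If $S$ is exponential, then
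\begin{equation}\label{tie}
T\#S\eqd T+S.
\end{equation}
For a given first unit, does \eqref{tie} imply that $S$ is exponential?

The problem goes back to Grosswald, Kotz and Johnson (1980). They characterized the exponential distribution through \eqref{tie} when $\oG$ has a power series expansion, and conjectured that this assumption could be relaxed. Westcott (1981) showed that continuity is enough if \eqref{tie} is required for \emph{every} $F$. The hypotheses were further weakened by Lau and Prakasa Rao (1990), and by Chukova, Dimitrov and Dion (1993), who also related the equation to the almost-lack-of-memory property. For one fixed $F$, the uniqueness arguments known to us carry the problem to the origin by a maximum principle, and they conclude when $G(t)/t$ has a limit there; see Lau and Prakasa Rao (1990) and the method of Kakosyan, Klebanov and Melamed (1984).

In this paper we assume only continuity of the unknown $G$. The answer then depends on how unlikely very early failures of the \emph{first} unit are. For $p>0$, consider the condition
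\begin{equation}\label{Cp}
F(t)\ge\exp\{-(\log 1/t)^p\}\quad\text{along some sequence }t\downarrow0.\tag{$C_p$}
\end{equation}
Our results are the following.
\begin{itemize}
\item[(i)] If $F$ satisfies \eqref{Cp} for some $p<3$, then \eqref{tie} holds only for exponential $S$ (Theorem \ref{main}). This statement is false for every $p\ge3$ (Counterexample \ref{stair}).

\item[(ii)] The characterization also fails for several standard models, such as an inverse Gaussian first unit (Counterexample \ref{ig}). For these models, the number of failures by each time can have the same distribution under the two policies, although no spare unit is NBU or NWU (Theorem \ref{process}).

\item[(iii)] For identical units no condition at the origin is needed. Minimal repair and renewal have the same mean function, or the same law for the $n$th failure time for a single $n\ge2$, only in the exponential case (Theorem \ref{mr}).
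\end{itemize}

The proofs turn these identities into mean value properties for Markov chains. This approach to characterizations is in the spirit of the Choquet--Deny theorem (see Rao and Shanbhag, 1986), although our chains are not random walks. The chain used for (i) is a version of the tagged fragment of fragmentation theory (see Bertoin, 2006). The mechanism behind (ii) resembles the random doubly exponential growth of the digits of Sylvester series (Erd\H{o}s, R\'enyi and Sz\"usz, 1958).

Section \ref{S2} describes the policies and develops the main tools. Section \ref{S3} contains the counterexamples and the characterization. Section \ref{S4} treats parametric models, minimal repair and generalized Yule processes, and Section \ref{S5} gives some conclusions.

Throughout, a \emph{lifetime} is a positive random variable with a continuous distribution function. We write $\oF=1-F$, ``increasing'' and ``decreasing'' are meant in the weak sense, and $\eqd$ denotes equality in law. The notation $f\asymp g$ means that $f/g$ lies between two positive constants.

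\section{Preliminaries on relevation and a splitting equation}\label{S2}

Let $X_1,X_2,\ldots$ be independent lifetimes. The failure times under relevation and under replacement by a new unit are, respectively,
\[
T_1=X_1,\quad T_{n+1}=T_n\#X_{n+1},\qquad\text{and}\qquad T'_n=X_1+\cdots+X_n.
\]
A spare unit that cannot reach the required age is taken to fail at once. We denote the corresponding counting processes by $N$ and $N'$, so that $P(N(t)\ge n)=P(T_n\le t)$, and likewise for $N'$.

A lifetime is NBU [NWU] if its cumulative hazard $\Lambda$ is superadditive [subadditive]. In that case $\Lambda(t)\ge\lfloor t/s\rfloor\Lambda(s)$ [$\Lambda(t)\le\lceil t/s\rceil\Lambda(s)$]. Letting first $s$ and then $t$ tend to $0$, we see that $\Lambda(t)/t$ has a limit in $[0,\infty]$ as $t\downarrow0$.

In the rest of this section we assume that $F(t)>0$ for all $t>0$. We fix $\delta>0$ with $\kappa=\oG(\delta)>0$, and we suppose that
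\begin{equation}\label{local}
P(T\#S\le t)=P(T+S\le t),\quad\text{for }0\le t\le\delta.
\end{equation}
On $[0,\delta]$ we define
\[
H(s)=\int_0^s\frac{dF(x)}{\oG(x)},\qquad I(s)=\int_0^s\oG(x)\,dx,\qquad J(s)=\int_0^sI(x)\,dH(x).
\]
These functions are continuous and positive for $s>0$, and $\kappa s\le I(s)\le s$. Consider the linear equation
\begin{equation}\label{split}
u(s)=\frac1{H(s)}\int_0^s\left[u(x)+\oG(x)u(s-x)\right]dH(x).
\end{equation}
By a \emph{solution} we mean a continuous function $u$ on $[0,\delta]$, with $u(0)=0$, that satisfies \eqref{split} for all $s\in(0,\delta]$.

\begin{Lem}\label{linear}
The functions $G$ and $I$ are solutions.
\end{Lem}

\begin{proof}
By \eqref{rel}, condition \eqref{local} says that
\begin{equation}\label{surv}
\int_0^t\oG(t-x)\,dF(x)=\oG(t)H(t).
\end{equation}
Subtracting both sides from $F(t)=\int_0^t\oG\,dH$ gives
\[
\int_0^t\oG(x)G(t-x)\,dH(x)=\int_0^t[G(t)-G(x)]\,dH(x),
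\]
which is \eqref{split} for $G$. Integrating \eqref{surv} with respect to $t$ gives the same identity with $I$ in place of $G$.
\end{proof}

Now $G=\lambda I$ if, and only if, $\oG(t)=e^{-\lambda t}$. So the question is whether these two solutions are proportional. We need two properties of nonnegative solutions.

\begin{Lem}\label{mono}
Let $0<b<\delta$, and let $u\ge0$ be a bounded Borel function on $[0,\delta]$ that satisfies \eqref{split} for $s\in(b,\delta]$. Then
\[
u(r)\le u(s)+\sup_{[0,b]}u,\quad\text{for }0\le r\le s\le\delta.
\]
In particular, every nonnegative solution is increasing.
\end{Lem}

\begin{proof}
For $b<r\le s$, equation \eqref{split} at $r$ and at $s$ gives
\begin{align*}
H(s)[u(r)-u(s)]={}&\int_r^s\left[u(r)-u(x)-\oG(x)u(s-x)\right]dH(x)\\
&+\int_0^r\oG(x)\left[u(r-x)-u(s-x)\right]dH(x).
\end{align*}
Hence $D(r,s)=(u(r)-u(s))^+$ satisfies
\[
H(s)D(r,s)\le\int_r^sD(r,x)\,dH(x)+\int_0^rD(r-x,s-x)\,dH(x).
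\]
Consider the Markov chain on pairs that draws $x$ from $dH/H(s)$ on $(0,s)$, and moves from $(r,s)$ to $(r,x)$ if $x>r$ and to $(r-x,s-x)$ otherwise. Stop it when its first coordinate is at most $b$. Along this chain $D$ is a bounded submartingale.

Choose $\varepsilon\in(0,b)$ with $H(\varepsilon)<H(b)$. Each step lowers the first coordinate by at least $\varepsilon$ with probability at least $(H(b)-H(\varepsilon))/H(\delta)$, so the chain stops almost surely. At that time $D\le\sup_{[0,b]}u$, which proves the inequality. For a solution, let $b\downarrow0$.
\end{proof}

\begin{Lem}\label{average}
Let $u\ge0$ and $V$ be solutions, with $V>0$ on $(0,\delta]$. Then
\[
\int_0^ru\,dH\ge\frac{u(r)}{2V(r)}\int_0^rV\,dH,\quad\text{for }0<r\le\delta.
\]
\end{Lem}

\begin{proof}
We may assume $u(r)>0$. Let $z$ be a maximum point on $[0,r]$ of the solution $\phi=u-\frac{u(r)}{2V(r)}V$. Then $\phi(z)\ge\phi(r)=u(r)/2>0$, and \eqref{split} gives
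\[
\int_0^z\phi\,dH=\int_0^z\left[\phi(z)-\oG(x)\phi(z-x)\right]dH(x)\ge0.
\]
By Lemma \ref{mono}, $u$ and $V$ are increasing. So for $x\in[z,r]$ we have $u(x)\ge u(z)\ge\phi(z)\ge u(r)/2$ and $V(x)\le V(r)$, whence $\phi(x)\ge0$. Therefore $\int_0^r\phi\,dH\ge0$.
\end{proof}

Next we associate a Markov chain $\{Z_n;n\ge0\}$ on $(0,\delta]$ with any solution $V\ge I$. From the state $s$, and for $0<x<s$, it makes
\begin{align*}
&\text{a \emph{left step} to }x&&\text{with probability }\frac{V(x)\,dH(x)}{V(s)H(s)},\\
&\text{a \emph{right step} to }s-x&&\text{with probability }\frac{\oG(x)V(s-x)\,dH(x)}{V(s)H(s)}.
\end{align*}
The total probability is one by \eqref{split}. In words, an interval of length $s$ is cut at $x$ and the chain follows one of the two pieces.

We write $P_a$ for the law of the chain started at $a$, and $\tau_r=\min\{n\ge0:Z_n\le r\}$. From any state above $r$, the probability of a left step into $(0,r]$ is bounded away from zero, so $\tau_r$ is almost surely finite. Let $\mathcal L_r$ be the event that the chain enters $(0,r]$ by a left step, and put
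\[
A(r)=\int_{r/2}^\delta\frac{dH(x)}{J(x)}.
\]

\begin{Lem}\label{chain}
Let $V\ge I$ and $u$ be solutions, with $0\le u\le V$, and let $\theta=u/V$. Then $\theta(Z_n)$ is a martingale, and the following statements hold.
\begin{itemize}
\item[a)] If $r<a$, then $\theta(r)P_a(\mathcal L_r)\le2\theta(a)$.
\item[b)] For a Borel set $B\subseteq(0,r/2]$, the $P_a$-probability that the chain ever makes a right step from $(r,\delta]$ into $B$ is at most $A(r)\sup_BV$.
\item[c)] For $b<r\le s$ and a Borel set $B\subseteq(0,b]$,
\[
V(s)P_s(Z_{\tau_b}\in B)\ge V(r)P_r(Z_{\tau_b}\in B)-V(b).
\]
\end{itemize}
\end{Lem}

\begin{proof}
Write \eqref{split} as $u=Ku$, where the positive kernel $K$ does not depend on $V$. Then
\[
P_a(Z_n\in ds)=K^n(a,ds)V(s)/V(a),
\]
which gives the martingale property. Put $U=\sum_{n\ge0}K^n(a,\cdot)$ and $\omega(r)=\int_{(r,\delta]}U(ds)/H(s)$. Summing over the last state above $r<a$, we obtain
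\begin{equation}\label{entry}
P_a(\mathcal L_r,\ Z_{\tau_r}\in dx)=\frac{\omega(r)}{V(a)}V(x)\,dH(x),\quad 0<x\le r.
\end{equation}
By optional stopping, $\theta(a)\ge P_a(\mathcal L_r)\int_0^ru\,dH\big/\int_0^rV\,dH$, and a) follows from Lemma \ref{average}.

Formula \eqref{entry}, applied to the chain associated with $I$, shows that $\omega(x)J(x)\le I(a)\le V(a)$ for $x<a$. For $x\ge a$ we have $\omega(x)=0$. A step of the kind described in b) has its cut at some $x>r/2$. So the expected number of such steps is at most
\[
\frac{\sup_BV}{V(a)}\int_{r/2}^\delta\omega(x)\,dH(x)\le A(r)\sup_BV.
\]

Finally, the function $s\mapsto V(s)P_s(Z_{\tau_b}\in B)$, set equal to $0$ at $0$, satisfies \eqref{split} on $(b,\delta]$ and is at most $V(b)$ on $[0,b]$. Thus c) follows from Lemma \ref{mono}.
\end{proof}

\section{Equality of policies based on relevation and replacement by a new unit}\label{S3}

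We first show that \eqref{tie} can have non-exponential solutions, even if $F$ has a smooth density that is positive on $(0,\infty)$.

Let $F$ be absolutely continuous, with $F(t)>0$ for $t>0$, and let $\mathcal B=\{\lambda\in L^\infty(0,\infty):1\le\lambda\le2\}$. Given $\lambda\in\mathcal B$, let $S$ have hazard rate $\lambda$ and survival function $\oG$, and define
\[
Q(t)=\int_0^t\oG(t-x)\,dF(x),\qquad
\Phi\lambda(t)=\frac1{Q(t)}\int_0^t\lambda(t-x)\oG(t-x)\,dF(x).
\]
Then $\Phi$ maps $\mathcal B$ into itself. Since $e^{-2t}\le\oG(t-x)\le1$, we have
\begin{equation}\label{approx}
\left|\Phi\lambda(t)-E[\lambda(t-T)\mid T\le t]\right|\le1-e^{-2t}\le2t.
\end{equation}

\begin{Lem}\label{fixed}
Let $\mathcal K\subseteq\mathcal B$ be nonempty, convex and weak$^*$ closed, with $\Phi\mathcal K\subseteq\mathcal K$. Then $\mathcal K$ contains the hazard rate of a lifetime $S$ that satisfies \eqref{tie}.
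\end{Lem}

\begin{proof}
The set $\mathcal K$ is weak$^*$ compact and metrizable. Note that $Q\,\Phi\lambda$ is the density of $T+S$. If $\lambda_j\to\lambda$ weak$^*$, then $\oG_j\to\oG$ and $Q_j\to Q$ locally uniformly, and $T+S_j\to T+S$ in law. As $Q$ is continuous and positive on $(0,\infty)$, we get $\int\varphi\,\Phi\lambda_j\to\int\varphi\,\Phi\lambda$ for every continuous $\varphi$ with compact support in $(0,\infty)$. Hence $\Phi$ is weak$^*$ continuous. By the Schauder--Tychonoff theorem it has a fixed point $\lambda\in\mathcal K$.

Since $Q(t)=F(t)-P(T+S\le t)$, the fixed point satisfies $dQ=dF-\lambda Q\,dt$, that is, $d(Q/\oG)=dF/\oG$. So $Q(t)=\oG(t)\int_0^tdF/\oG$, and $P(T+S>t)=\oF(t)+Q(t)$ coincides with \eqref{rel}.
\end{proof}

In both of the following counterexamples the spare unit satisfies
\begin{equation}\label{osc}
\liminf_{t\downarrow0}\frac1t\int_0^t\lambda(x)\,dx=1,\qquad
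\limsup_{t\downarrow0}\frac1t\int_0^t\lambda(x)\,dx=2.
\end{equation}
By Section \ref{S2} it is neither NBU nor NWU. In particular, it is not exponential.

\begin{Cox}\label{ig}
Let $F$ be positive on $(0,\infty)$, with a density $f$ such that, for some $\beta>1$,
\begin{equation}\label{flat}
f(t)/F(t)\asymp t^{-\beta}\quad\text{as }t\downarrow0.
\end{equation}
Then \eqref{tie} holds for some $S$ whose hazard rate $\lambda\in\mathcal B$ satisfies \eqref{osc}. If $F$ is infinitely differentiable on $\mathbb R$, then $\lambda$ is infinitely differentiable on $(0,\infty)$.
\end{Cox}

\begin{proof}
Let $Y_t$ have the conditional law of $t-T$ given $T\le t$, so that $P(Y_t>x)=\exp\{-\int_{t-x}^tf/F\}$ for $0\le x<t$. By \eqref{flat}, there are $c,C>0$ such that, for small $t$ and all $v\ge1$,
\begin{equation}\label{tails}
P(Y_t>vt^\beta)\le e^{-cv},\qquad P(Y_t<t^\beta/v)\le C/v.
\end{equation}
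Hence $E|\log Y_t-\beta\log t|$ stays bounded as $t\downarrow0$.

Choose $\varepsilon>0$ with $1+\varepsilon<\sqrt\beta(1-\varepsilon)$. Put $y_k=\beta^{k/2}$, $d_k=\varepsilon y_k(1-1/k)$ and
\[
E_k=\{t:|\log(1/t)-y_k|\le d_k\},\quad k\ge k_0,
\]
with $k_0$ large. These intervals are disjoint. Moreover, $y_{k+2}=\beta y_k$ and $d_{k+2}-\beta d_k=2\varepsilon y_{k+2}/(k(k+2))$. By Markov's inequality,
\[
q_k=\sup_{t\in E_k}\left[P(Y_t\notin E_{k+2})+2t\right]=O(k^2\beta^{-k/2}).
\]
Let $\overline q_k=\sum_{j\ge k}q_j$, and let $e_k$ be $1$ for odd $k$ and $2$ for even $k$. The set
\[
\mathcal K=\{\lambda\in\mathcal B:|\lambda-e_k|\le\overline q_k\text{ a.e. on }E_k,\text{ for all }k\ge k_0\}
\]
is nonempty, convex and weak$^*$ closed. If $\lambda\in\mathcal K$ and $t\in E_k$, then \eqref{approx} gives $|\Phi\lambda(t)-e_k|\le q_k+\overline q_{k+2}\le\overline q_k$. So Lemma \ref{fixed} applies.

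Every element of $\mathcal K$ satisfies \eqref{osc}, because $\overline q_k\to0$ and $\min E_k/\max E_k\to0$. Finally, $\lambda=\Phi\lambda$ is a quotient of two convolutions with $f$, and both are smooth if $f$ is smooth on $\mathbb R$.
\end{proof}

The distributions in \eqref{flat} satisfy no condition \eqref{Cp}. The next example is much less flat at the origin.

\begin{Cox}\label{stair}
There is an absolutely continuous $F$ satisfying $(C_3)$ such that \eqref{tie} holds for some $S$ whose hazard rate $\lambda\in\mathcal B$ satisfies \eqref{osc}. For each $p>3$, this $F$ satisfies the inequality in \eqref{Cp} for all sufficiently small $t$.
\end{Cox}

\begin{proof}
Let $n_0=0$ and $n_i=2^{i^3}$ for $i\ge1$. Put $m_k=i^2n_i$ for $n_{i-1}<k\le n_i$. The sequence $m_k$ is increasing, and
\[
m_k\ge k,\qquad m_k=k^{1+o(1)},\qquad\sum_k1/m_k<\infty.
\]
Let $t_k=1/(m_1\cdots m_k)$. For $k\ge1$, divide $(t_{k+1},t_k]$ into cells of length $t_{k+2}$; there are fewer than $m_{k+1}m_{k+2}$ of them. Define a continuous distribution function by $F(t_1)=1$ and the following rule. On each such cell $(z,z+t_{k+2}]$, the function $F$ grows linearly from $F(z)$ to $(k+1)^2F(z)$ on $[z,z+t_{k+3}]$, and then it stays constant.

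For $t\in[t_{k+1},t_k]$ we have
\[
\log\frac1{F(t)}\le2k\,m_{k+2}^2\log(k+1),\qquad\log\frac1t\ge\log k!\sim k\log k.
\]
The first bound is $k^{3+o(1)}$, which gives the assertion for $p>3$. For $k=n_i-2$ it is $O(i^4k^3\log k)=O(k^3(\log k)^{7/3})$, which gives $(C_3)$.

Let $\lambda\in\mathcal B$, take a cell as above, and let $t\in[z+t_{k+3},z+t_{k+2}]$. Given $T\le t$, the variable $T$ is uniform on $[z,z+t_{k+3}]$, except on an event of probability $(k+1)^{-2}$. For fixed $x\in[z,z+t_{k+3}]$, as $t$ varies, the point $t-x$ covers all of $[0,t_{k+2}]$ except a set of length $t_{k+3}$. Together with \eqref{approx}, this gives
\[
\left|\int_z^{z+t_{k+2}}\Phi\lambda-\int_0^{t_{k+2}}\lambda\right|\le t_{k+3}+t_{k+2}\left[(k+1)^{-2}+2t_k\right].
\]
Write $M_k(\lambda)=t_k^{-1}\int_0^{t_k}\lambda$. Summing over the cells, and allowing for the remaining interval $(0,t_{k+1}]$, we get
\[
|M_k(\Phi\lambda)-M_{k+2}(\lambda)|\le q_k:=\frac1{m_{k+1}}+\frac1{m_{k+3}}+\frac1{(k+1)^2}+2t_k.
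\]
The sequence $q_k$ is summable. With $\overline q_k$ and $e_k$ defined as in the previous proof, the set
\[
\mathcal K=\{\lambda\in\mathcal B:|M_k(\lambda)-e_k|\le\overline q_k,\text{ for all }k\ge1\}
\]
is therefore mapped into itself by $\Phi$. It is convex and weak$^*$ closed, and it contains any element of $\mathcal B$ equal to $e_k$ on each $(t_{k+1},t_k]$. All its elements satisfy \eqref{osc}, and Lemma \ref{fixed} completes the proof.
\end{proof}

Our main result shows that the exponent $3$ in this example cannot be lowered.

\begin{The}\label{main}
Let $T$ and $S$ be independent lifetimes, and let $F$ satisfy \eqref{Cp} for some $p<3$. Then $T\#S\eqd T+S$ if, and only if, $S$ is exponential. More precisely, if $\oG(\delta)>0$ and \eqref{local} holds, then $\oG(t)=e^{-\lambda t}$ on $[0,\delta]$ for some constant $\lambda\ge0$.
\end{The}

The idea is as follows. A non-exponential $S$ yields two copies of the chain of Section \ref{S2} that must travel to $0$ through disjoint sets. Near the scale $e^{-y}$, condition \eqref{Cp} typically limits their steps to a factor $L$ of about $y^{p-1}$. One copy must then pass within a factor $\sqrt L$ of the set it has to avoid, and it falls into that set with probability at least of order $L^{-1/2}$. There are about $y/\log y$ such occasions, which is too many if $p<3$.

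\begin{proof}
It is enough to prove the second statement. Indeed, it applies to every $\delta$ with $\oG(\delta)>0$, so that under \eqref{tie} the continuous function $\oG$ never vanishes and is exponential. The converse is the lack of memory property.

We may assume $2\le p<3$. Condition \eqref{Cp} makes $F$ positive on $(0,\infty)$, so Section \ref{S2} applies. Suppose that $G/I$ is not constant on $(0,\delta]$, and let $m<M\le\infty$ be its infimum and supremum.

\medskip\noindent\emph{Step 1: two copies of the chain.} If $M<\infty$, put $u=(G-mI)/(M-m)$ and $V=I$. If $M=\infty$, put $u=G-mI$ and $V=I+u$. In both cases $u$ and $V$ are solutions by Lemma \ref{linear}, $u\ge0$, and $0\le V-u\le I\le V$. The continuous function $\theta=u/V$ has infimum $0$ and supremum $1$. Call a point $s$ \emph{low} if $\theta(s)\le1/2$. Then $V$ is increasing, and
\begin{equation}\label{Vb}
V(s)\ge\kappa s\ \text{ for all }s,\qquad V(s)\le2s\ \text{ for low }s.
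\end{equation}

Fix $a_0$ and $a_1$ with $\theta(a_0)\le1/20$ and $\theta(a_1)\ge19/20$. Let $P^0$ and $P^1$ be the laws of the chain associated with $V$, started at these points. Put
\[
\sigma_0=\inf\{n:\theta(Z_n)\ge1/4\},\qquad\sigma_1=\inf\{n:\theta(Z_n)\le3/4\}.
\]
Apply the maximal inequality and Lemma \ref{chain} a) to $\theta$ and to $1-\theta$. For $r<\min(a_0,a_1)$ this gives
\begin{align}
P^0(\{\sigma_0<\infty\}\cup\mathcal L_r)&\le2/5,\quad\text{if }\theta(r)\ge1/2,\label{tr0}\\
P^1(\{\sigma_1<\infty\}\cup\mathcal L_r)&\le2/5,\quad\text{if }\theta(r)\le1/2.\label{tr1}
\end{align}
For a Borel set $W$, define
\[
\mu(W)=\sum_{i=0}^1P^i(\sigma_i<\infty,\ Z_{\sigma_i-1}\in W).
\]
This is a measure of total mass at most $2$. We will contradict this bound.

\medskip\noindent\emph{Step 2: intervals where long right steps are unlikely.} Let $t^*<1$ satisfy the inequality in \eqref{Cp}. By telescoping, there is a point $t=2^{-j}t^*$, $j\ge0$, with
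\[
F(t)-F(t/2)\ge2^{-j-1}F(t^*)\ge tF(t^*)/2.
\]
Then $J(t)\ge\kappa t^2F(t^*)/4$. Hence there are arbitrarily small $t$ such that
\[
\log(1/J(t))\le2y^p,\quad\text{where }y=\log(1/t).
\]
From now on $t$ is such a point, taken small enough. Since $dJ(x)\ge\kappa x\,dH(x)$,
\[
\int_{2t}^\delta A(r)\,dr\le\int_t^\delta\frac{2x\,dH(x)}{J(x)}\le\frac2\kappa\log\frac{J(\delta)}{J(t)}=O(y^p).
\]

Fix $\gamma$ with $p-1<\gamma<2$, and put $L=y^\gamma$. The interval $(2t,\sqrt t\,]$ lies below $a_0$ and $a_1$, and it contains $\nu\sim y/(14\log L)$ disjoint intervals of the form $W=(wL^{-7},w]$. At least half of them satisfy
\[
\int_WA(r)\,dr\le\frac2\nu\int_{2t}^\delta A(r)\,dr=O(y^{p-1}\log y)=o(L).
\]
We call these intervals \emph{good}, and we fix one of them. As $A$ is decreasing, $rA(r)\le2\int_WA\le L/40$ for $r\in[wL^{-6},w]$. Let
\[
B_r=\{x\in(0,r/L]:V(x)\le2r/L\}.
\]
By \eqref{Vb}, if $x\le r/L$ is low, then $(0,x]\subseteq B_r$. By Lemma \ref{chain} b), for $r\in[wL^{-6},w]$ and $i=0,1$,
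\begin{equation}\label{right}
P^i(\text{a right step from }(r,\delta]\text{ into }B_r\text{ occurs})\le1/20.
\end{equation}

For each such $r$, the interval $[r/L,r]$ contains a low point. Otherwise \eqref{tr0} would show that, with $P^0$-probability at least $3/5$, the chain enters $(0,r]$ by a right step and at a low point. That point would be in $B_r$, contrary to \eqref{right}. We can therefore choose low points
\[
R\in[wL^{-2},wL^{-1}],\qquad R'\in[RL^{-2},RL^{-1}],\qquad b\in[R'L^{-2},R'L^{-1}].
\]
Note that $b\ge wL^{-6}$.

\medskip\noindent\emph{Step 3: the effect of a point where $\theta=1/2$.} Let $z\ge R'$ satisfy $\theta(z)=1/2$. Under $P_z$ the variable $\theta(Z_{\tau_b})\in[0,1]$ has mean $1/2$. So each of the events $\{\theta(Z_{\tau_b})\ge1/4\}$ and $\{\theta(Z_{\tau_b})\le3/4\}$ has probability at least $1/3$. Also $V(b)\le2z/L\le\kappa z/6$, since $L$ is large. By Lemma \ref{chain} c) and \eqref{Vb}, for all $s\ge z$,
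\begin{equation}\label{leak}
\min\left\{P_s\left(\theta(Z_{\tau_b})\ge\tfrac14\right),\ P_s\left(\theta(Z_{\tau_b})\le\tfrac34\right)\right\}\ge\frac{\kappa z}{6V(s)}.
\end{equation}

\medskip\noindent\emph{Step 4: every good interval satisfies $\mu(W)\ge\kappa/(24\sqrt L)$.} Consider the connected components $(z,z')$ of the open set $\{\theta>1/2\}\cap(R',R)$. Since $R'$ and $R$ are low, $\theta(z)=\theta(z')=1/2$ for each of them.

Suppose first that some component has $z'>\sqrt L\,z$. Put $r=\sqrt L\,z'$, so that $r\in[wL^{-6},w]$. By \eqref{tr0}, with $P^0$-probability at least $3/5$ we have $\sigma_0=\infty$ and the chain enters $(0,z']$ by a right step. In that case it lands at a point where $\theta<1/4$. This point lies below $z<r/L$, and so it belongs to $B_r$. By \eqref{right}, except on an event of probability $1/20$, the step starts in $(z',r]$. Hence
\[
P^0(\tau_r<\sigma_0,\ Z_{\tau_r}>z')\ge1/2.
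\]
On this event $s=Z_{\tau_r}$ is low, so $V(s)\le2\sqrt L\,z'$. By the strong Markov property and \eqref{leak} at the point $z'$, the conditional probability that $\sigma_0\le\tau_b$ is at least $\kappa/(12\sqrt L)$. If $\tau_r<\sigma_0\le\tau_b$, then $Z_{\sigma_0-1}\in(b,r]\subseteq W$. This gives the bound.

Suppose now that every component has $z'\le\sqrt L\,z$. Since $R$ is low and $(0,R']\subseteq B_R$, inequalities \eqref{tr1} and \eqref{right} give
\[
P^1(\tau_R<\sigma_1,\ Z_{\tau_R}>R')\ge1/2.
\]
On this event $s=Z_{\tau_R}$ has $\theta(s)>3/4$, so it lies in some component $(z,z')$. Then $V(s)\le V(z')\le2z'\le2\sqrt L\,z$. By \eqref{leak}, the conditional probability that $\sigma_1\le\tau_b$ is at least $\kappa/(12\sqrt L)$, and then $Z_{\sigma_1-1}\in(b,R]\subseteq W$. This gives the bound again.

\medskip
Summing over the good intervals, we obtain $\kappa\nu/(48\sqrt L)\le2$. But $\nu/\sqrt L\asymp y^{1-\gamma/2}/\log y$ tends to infinity as $t\downarrow0$. This contradiction shows that $G/I$ is constant, as required.
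\end{proof}

To finish, we pass from one replacement to the counting processes.

\begin{The}\label{process}
Let $N$ and $N'$ be based on independent lifetimes $X_1,X_2,\ldots$, and let $F$ be the distribution function of $X_1$.
\begin{itemize}
\item[a)] Let $F$ satisfy \eqref{Cp} for some $p<3$. Then $N(t)\eqd N'(t)$ for all $t\ge0$ if, and only if, $X_n$ is exponential for all $n\ge2$.
\item[b)] Let $F$ be as in Counterexample \ref{ig}. Then $X_2,X_3,\ldots$ can be chosen, with hazard rates between $1$ and $2$ and none of them NBU or NWU, so that $N(t)\eqd N'(t)$ for all $t\ge0$.
\end{itemize}
\end{The}

\begin{proof}
The equality $N(t)\eqd N'(t)$ for all $t$ means that $T_n\eqd T'_n$ for all $n$. By induction, this is equivalent to
\[
T'_n\#X_{n+1}\eqd T'_n+X_{n+1},\quad\text{for all }n\ge1.
\]

For a), the ``if'' part is clear. Conversely, if the distribution of $T'_n$ satisfies \eqref{Cp} with $p<3$, then $X_{n+1}$ is exponential by Theorem \ref{main}. Since
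\[
P(T'_{n+1}\le2t)\ge P(T'_n\le t)P(X_{n+1}\le t),
\]
the distribution of $T'_{n+1}$ satisfies $(C_{p'})$ whenever $\max(p,1)<p'<3$, and the induction continues.

For b), we apply Counterexample \ref{ig} repeatedly. We only have to check that \eqref{flat} passes from $T$ to $T+S$ when the hazard rate of $S$ is in $\mathcal B$. Near $0$, the density of $T+S$ is $\asymp F(t)$. Its distribution function is thus $\asymp\int_0^tF(x)\,dx=F(t)E[Y_t]$, and $E[Y_t]\asymp t^\beta$ by \eqref{tails}.
\end{proof}

In b), both stochastic inequalities between $N(t)$ and $N'(t)$ hold for every $t$. So even the two of them together do not imply that a spare unit is NBU or NWU.

\section{Applications}\label{S4}

\subsection{Parametric models for the first unit}

For gamma, Weibull, Gompertz, Lomax and log-logistic distributions, $\log(1/F(t))=O(\log1/t)$ as $t\downarrow0$. For lognormal distributions, $\log(1/F(t))=O((\log1/t)^2)$. By Theorem \ref{main}, with any of these first units the two policies tie only if the spare unit is exponential.

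The inverse Gaussian, Birnbaum--Saunders, inverse gamma and Fr\'echet densities are smooth on $\mathbb R$, and they satisfy $f(t)\sim ct^d\exp(-at^{-\alpha})$ as $t\downarrow0$, for some $a,c,\alpha>0$ and real $d$. L'H\^opital's rule gives $f(t)/F(t)\sim a\alpha t^{-1-\alpha}$, so \eqref{flat} holds. Each of these first units therefore admits a tie with a non-exponential spare unit, whose hazard rate is smooth on $(0,\infty)$ and lies between $1$ and $2$.

\subsection{Minimal repair policies}

If all the $X_n$ have the same distribution function $F$, then $N$ is the minimal repair process and $N'$ is a renewal process. With $\Lambda=-\log\oF$, the variables $\Lambda(X_i)$ are standard exponential, and for $F(t)<1$ the count $N(t)$ is Poisson with mean $\Lambda(t)$. Thus
\[
P(T_n\le t)=P(\Lambda(X_1)+\cdots+\Lambda(X_n)\le\Lambda(t)).
\]
In this case no condition at the origin is needed, and it is enough to compare one expected cost of the number of failures. This does not reduce to \eqref{tie}, so we derive a second mean value property.

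\begin{The}\label{mr}
Let the $X_n$ be lifetimes with common distribution function $F$, and let $0<F(\delta)<1$. Let $\psi$ be an increasing function on $\{0,1,\ldots\}$, of at most polynomial growth, that is not constant on $\{1,2,\ldots\}$. If
\[
E[\psi(N(t))]=E[\psi(N'(t))],\quad\text{for all }t\in[0,\delta],
\]
then $\oF(t)=e^{-\lambda t}$ on $[0,\delta]$ for some $\lambda>0$. In particular, each of the following conditions holds if, and only if, $F$ is exponential:
\begin{itemize}
\item[a)] $T_n\eqd X_1+\cdots+X_n$ for one $n\ge2$;
\item[b)] the renewal function $E[N'(t)]$ equals $\Lambda(t)$ whenever $F(t)<1$.
\end{itemize}
\end{The}

\begin{proof}
Put $c_n=\psi(n)-\psi(n-1)\ge0$, and let $k$ be the smallest $n\ge2$ with $c_n>0$. Since $T_1=T'_1$, the hypothesis says that
\begin{equation}\label{cost}
\sum_{n\ge k}c_n\left[P(T_n\le t)-P(T'_n\le t)\right]=0,\quad0\le t\le\delta.
\end{equation}

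\medskip\noindent\emph{Step 1: bounds on $F$.} Both probabilities in \eqref{cost} are at most $F(t)^n$. So, as $t$ decreases to the left endpoint of the support of $F$,
\[
P(T'_k\le t)=P(T_k\le t)+O(F(t)^{k+1})\sim F(t)^k/k!.
\]
On the other hand,
\[
F(t/k)^k\le P(T'_k\le t)\le kF(t)F(t/2)^{k-1},
\]
because at most one summand can exceed $t/2$. The upper bound shows that the left endpoint is $0$ and that $\liminf_{t\downarrow0}F(t/2)/F(t)>0$. The lower bound shows that $\limsup_{t\downarrow0}F(t/k)/F(t)<1$. Consequently, on $(0,\delta]$ and for each fixed $\varepsilon\in(0,1)$,
\begin{equation}\label{doubling}
F(\varepsilon t)\asymp F(t)\asymp\Lambda(t),\qquad j(t):=\int_0^tx\,dF(x)\asymp tF(t).
\end{equation}
We can also fix $\eta\in(0,1/k)$ such that $k\Lambda(\eta t)\le\Lambda(t)$ on $(0,\delta]$. Let $\pi_z$ be the probability measure $x\,dF(x)/j(z)$ on $(0,z]$.

\medskip\noindent\emph{Step 2: a mean value property for $h(t)=\Lambda(t)/t$.} Fix $t\in(0,\delta]$ and $n\ge k$. Put $Y_{n,i}=X_i$ for $i<n$, and $Y_{n,n}=t-\sum_{i<n}X_i$. Define
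\[
\xi_n=\Lambda(t)-\sum_{i<n}\Lambda(X_i),\qquad
\zeta_n=\begin{cases}\Lambda(Y_{n,n})&\text{if }Y_{n,n}>0,\\ h(t)Y_{n,n}&\text{otherwise.}\end{cases}
\]
Let $\chi(x)=1-e^{-\max(x,0)}$. Conditioning on $X_1,\ldots,X_{n-1}$, we get $P(T_n\le t)=E[\chi(\xi_n)]$ and $P(T'_n\le t)=E[\chi(\zeta_n)]$. Whatever the sign of $Y_{n,n}$,
\[
\xi_n-\zeta_n=\sum_{i:\,Y_{n,i}>0}Y_{n,i}\left[h(t)-h(Y_{n,i})\right].
\]
Write $\chi(\xi_n)-\chi(\zeta_n)=w_n(\xi_n-\zeta_n)$, where $w_n$ is the left derivative of $\chi$ at $\xi_n$ if $\xi_n=\zeta_n$. Then $0\le w_n\le1$. If $X_i>t$ for some $i<n$, then $\xi_n,\zeta_n\le0$ and $w_n=0$. Define a measure on $(0,t]$ by
\[
\mu_t(B)=\sum_{n\ge k}c_nE\Big[w_n\sum_{i\le n}Y_{n,i}\mathbf 1_B(Y_{n,i})\Big].
\]
With $C_0=\sum_{n\ge k}nc_nF(\delta)^{n-k}<\infty$, we have
\[
\mu_t((0,z])\le C_0zF(t)^{k-1},\qquad\int h\,d\mu_t\le C_0\Lambda(t)F(t)^{k-1}.
\]
Equation \eqref{cost} now reads $\int[h(t)-h(x)]\,\mu_t(dx)=0$.

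If $X_1,\ldots,X_{k-1}\le\eta t$, then $\xi_k$ and $\zeta_k$ lie in $(0,\Lambda(t)]$, so $w_k\ge\oF(\delta)$. Keeping only the term $n=k$, $i=1$, we find
\[
\mu_t\ge c_k\oF(\delta)F(\eta t)^{k-2}j(\eta t)\,\pi_{\eta t}.
\]
By \eqref{doubling}, the total mass of $\mu_t$ is $\asymp tF(t)^{k-1}$. Normalizing $\mu_t$ gives a Markov kernel $\Pi_t$, concentrated on $(0,t]$, and constants $c,C>0$ independent of $t$, such that
\begin{equation}\label{kernel}
h(t)=\int h\,d\Pi_t,\qquad\Pi_t\ge c\,\pi_{\eta t},\qquad\Pi_t((0,z])\le Cz/t.
\end{equation}

\medskip\noindent\emph{Step 3: $h$ is constant.} Run the chain with kernel $\Pi$ from $s\in(0,\delta]$, and let $0<R<s$. By \eqref{kernel} the chain decreases to $0$, and the expected number of its visits to any interval $(x,x/\eta]$ is at most $1/c$. So the probability of a jump from above $R$ into $(0,\varepsilon R]$ is at most $c^{-1}C\varepsilon\sum_{i\ge0}\eta^i$. Fix $\varepsilon\in(0,1)$ for which this is at most $1/2$. The chain then enters $(0,R]$ at a point of $(\varepsilon R,R]$ with probability at least $1/2$.

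Let $v\ge0$ satisfy $v(t)=\int v\,d\Pi_t$ on $(0,\delta]$. For $t\in(\varepsilon R,R]$, \eqref{kernel} gives
\[
v(t)\ge c\,\frac{j(\eta\varepsilon R)}{j(R)}\int v\,d\pi_{\eta\varepsilon R}.
\]
By \eqref{doubling} and optional stopping for nonnegative martingales, $v(s)\ge c'\int v\,d\pi_{\eta\varepsilon R}$, where $c'>0$ does not depend on $s$ or $R$. Letting $R\downarrow0$, we obtain
\begin{equation}\label{harnack}
c'\limsup_{z\downarrow0}\int v\,d\pi_z\le\inf_{(0,\delta]}v.
\end{equation}

Taking $v=h-\inf h$ shows that $\int h\,d\pi_z\to\inf h$ as $z\downarrow0$. Since
\[
\int h\,d\pi_z=\frac1{j(z)}\int_0^z\Lambda\,dF\ge\frac{F(z)}{2z}\asymp h(z),
\]
the function $h$ is bounded. We may then take $v=\sup h-h$ in \eqref{harnack}, which gives $\int h\,d\pi_z\to\sup h$. So $h$ is constant on $(0,\delta]$.

Parts a) and b) correspond to $\psi(i)=\mathbf 1_{\{i\ge n\}}$ and $\psi(i)=i$, with $\delta$ arbitrary. Conversely, for exponential $F$ both processes are Poisson processes with the same rate.
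\end{proof}

Since $T_n$ is distributed as the $n$th upper record value, part a) also says that, among continuous lifetime distributions, only the exponential has its $n$th record distributed as a sum of $n$ independent observations, for any given $n\ge2$.

\subsection{Generalized Yule birth processes}

The condition at the origin can also be dropped for units with proportional hazards.

\begin{The}
Let $T$ and $S$ be independent lifetimes with $\oG=\oF^{\,\alpha}$ for some $\alpha>0$. Then $T\#S\eqd T+S$ if, and only if, they are exponential.
\end{The}

\begin{proof}
As $t$ decreases to the left endpoint of the common support,
\begin{align*}
P(T\#S\le t)&\ge\int_0^t[G(t)-G(x)]\,dF(x)\sim\alpha F(t)^2/2,\\
P(T+S\le t)&\le F(t/2)G(t)+F(t)G(t/2)\le(2\alpha+o(1))F(t)F(t/2).
\end{align*}
So \eqref{tie} gives $F(t/2)\ge F(t)/5$ near that endpoint. The endpoint is therefore $0$, and $F(t)\ge ct^3$ for small $t$ and some $c>0$. Hence $(C_2)$ holds, and Theorem \ref{main} applies.
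\end{proof}

In a generalized Yule birth process, $X_n$ has hazard rate $(n+1)r(t)$. Its second arrival time is thus distributed as $X_1+X_2$ if, and only if, $r$ is almost everywhere constant.

\section{Conclusions}\label{S5}

For continuous lifetimes, a tie between relevation and replacement by a new unit shows that the spare unit does not age, provided that the first unit satisfies \eqref{Cp} for some $p<3$ or that the two units have proportional hazards. The range $p<3$ is exact, and the conclusion fails for several common lifetime models. For identical units, it is enough that the expected numbers of failures agree at all times.

The sharpness proved here concerns the family of conditions \eqref{Cp}. We have not given a necessary and sufficient condition on an individual $F$, and this remains open.

\begin{thebibliography}{99}

\bibitem{B} Belzunce, F., Mart\'{\i}nez-Riquelme, C., Mercader, J.A. and Ruiz, J.M. (2026). Comparisons of policies based on relevation and replacement by a new one unit in reliability. arXiv:2601.17518.

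\bibitem{Be} Bertoin, J. (2006). \emph{Random Fragmentation and Coagulation Processes}. Cambridge University Press.

\bibitem{C} Chukova, S., Dimitrov, B. and Dion, J.-P. (1993). On revelation transforms that characterize probability distributions. \emph{J. Appl. Math. Stochastic Anal.} 6, 345--357.

\bibitem{E} Erd\H{o}s, P., R\'enyi, A. and Sz\"usz, P. (1958). On Engel's and Sylvester's series. \emph{Ann. Univ. Sci. Budapest. E\"otv\"os Sect. Math.} 1, 7--32.

\bibitem{G} Grosswald, E., Kotz, S. and Johnson, N.L. (1980). Characterizations of the exponential distribution by relevation-type equations. \emph{J. Appl. Probab.} 17, 874--877.

\bibitem{K} Kakosyan, A.V., Klebanov, L.B. and Melamed, J.A. (1984). \emph{Characterization of Distributions by the Method of Intensively Monotone Operators}. Lecture Notes in Mathematics 1088, Springer.

\bibitem{Kr} Krakowski, M. (1973). The relevation transform and a generalization of the gamma distribution function. \emph{Rev. Fran\c{c}aise Automat. Informat. Recherche Op\'erationnelle} 7, 107--120.

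\bibitem{L} Lau, K.S. and Prakasa Rao, B.L.S. (1990). Characterization of the exponential distribution by the relevation transform. \emph{J. Appl. Probab.} 27, 726--729.

\bibitem{R} Rao, C.R. and Shanbhag, D.N. (1986). Recent results on characterization of probability distributions: a unified approach through extensions of Deny's theorem. \emph{Adv. Appl. Probab.} 18, 660--678.

\bibitem{W} Westcott, M. (1981). Letter to the editor: Characterizing the exponential distribution. \emph{J. Appl. Probab.} 18, 568.

\end{thebibliography}

\end{document}
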